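# Deterministic Online Battery Swapping Assignment: A Golden-Ratio Lower Bound and a Work Function Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— You, Pang, Chen, Low and Sun showed that assigning electric vehicles (EVs) to battery swapping stations, so as to minimize EV cost plus station congestion, is a bipartite matching problem. This paper asks how closely the optimum can be approached when requests are revealed slot by slot. We assume $J\ge2$ stations, a metric EV cost, a known battery supply and nonbinding driving ranges. We prove that every deterministic online algorithm has competitive ratio at least $\frac12\big(3J-1+\sqrt{(J-1)(5J-1)}\big)\approx2.618J$. Hence the ratio $2J-1$, recently proved optimal for stations with a fixed stock, is unattainable once EVs can wait for batteries. We also give a polynomial-time algorithm with ratio $(1+\theta)(3J-2)$ for any number of EVs and slots, where $\theta$ bounds the travel time per unit of EV cost. For $\theta=0$ the two bounds are within 15% of each other, and both equal 4 for two stations. If travel times may vary arbitrarily subject to the bound $\theta$, the optimal deterministic ratio is $\Theta((1+\theta)J)$.**

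## I. Introduction

A battery swap takes minutes, provided that a charged battery is on hand. When a station runs out, the operator of an EV fleet can let a vehicle wait for the next battery or send it elsewhere. Either choice uses a battery that a later vehicle may need. In [1] this trade-off is formulated as the minimization of EV cost plus station congestion, and is solved exactly by bipartite matching. The solution is optimal for the requests of one time slot, and for several slots if their requests are known. In operation, future requests are unknown, and the natural measure is the competitive ratio against the optimum in hindsight.

An online algorithm built on the same matching is given in [2]. Its guarantee is, to our recollection, the ratio $2I-1$ of online metric matching [3], [4], which grows with the number $I$ of EVs. A fleet makes an unbounded number of requests to a fixed number $J$ of stations, so one would like a bound in terms of $J$ alone. Such bounds are known for online transportation, where each station has a fixed stock and nobody waits. The first bound linear in $J$ appears in [5]. In [6] the work function algorithm is shown to attain the optimal ratio $2J-1$, which settles a conjecture of Kalyanasundaram and Pruhs. Other models combine movement with a cost that accrues over time. Metrical task systems [7] move a single unit, metric allocation [8] moves a divisible resource at any time, and matching with delays [9] postpones decisions. In station assignment, many indivisible EVs must each be committed at once.

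Specifically, we take the objective of [1] over an arbitrary number of slots, with a metric EV cost and nonbinding driving ranges. We prove three results on deterministic algorithms.

1. The competitive ratio is at least $\frac12\big(3J-1+\sqrt{(J-1)(5J-1)}\big)$. This exceeds $2J-1$ for every $J\ge2$, and its leading coefficient is the square of the golden ratio.
2. The ratio $(1+\theta)(3J-2)$ is attainable in polynomial time if travel times are at most $\theta$ times EV costs. To our knowledge, this is the first guarantee for the problem that is independent of the number of EVs. For two stations and $\theta=0$ it is exactly optimal.
3. The factor $1+\theta$ is necessary, up to an absolute constant, if traffic can change arbitrarily from slot to slot.

For $J\ge3$ and $\theta=0$, a gap of less than 15% remains between the first two results.

Several ideas come from earlier work. Our adversary follows the algorithm's shortage from station to station, as the adversary of [7] follows the algorithm's state. The resulting inequalities resemble those for star search with turn cost [10]. Our algorithm is a work function algorithm for matching [6], [11], and we take from [6] the use of one potential per station and the exchange argument that charges a request to it. The direct extension of that potential decreases as batteries finish charging. The main new step in the upper bound is to cancel this decrease with a second potential that ignores all future waiting.

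Section II states the model. Section III proves the lower bound and Section IV the upper bound. Section V treats travel times, Section VI compares the bounds numerically, and Section VII concludes.

## II. Problem Formulation

Time is divided into slots $t=1,2,\dots$. The stations $\mathbb J:=\{1,\dots,J\}$ are points of a metric space with metric $\alpha$, which measures EV cost in units of one slot of waiting.

Each station has an infinite list of batteries, ordered by the slot $\rho_b\in\{0,1,2,\dots\}$ in which battery $b$ becomes available. Let $s_j(t)$ be the number of batteries at station $j$ with $\rho_b\le t$. A finite horizon $T$ is modeled by giving all remaining batteries $\rho_b=T+1$; these are the dummy batteries of [1]. The metric, the stations and the supply form the *network*. As in [1], the supply is exogenous and known in advance.

### A. Decision variables, states, and constraints

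EVs $i=1,\dots,I$ make requests in slots $t_1\le\dots\le t_I$ from points of the metric space. As arguments of $\alpha$, an EV stands for its position and a battery for its station. If EV $i$ is sent to station $j$, it incurs cost $\alpha(i,j)$ and arrives in slot $\tau_{ij}$. Travel times may depend on traffic in any way, subject to

$$0\le\tau_{ij}-t_i\le\theta\,\alpha(i,j).\tag{1}$$

Thus $\theta=0$ means that trips end in the slot in which they begin. If the EV cost charges at least as much for a slot of driving as for a slot of waiting, one can take $\theta=1$.

An assignment is a matrix $M$ with $M_{ij}\in\{0,1\}$ and $\sum_jM_{ij}=1$ for all $i$. The state of station $j$ is

$$n_j(t):=s_j(t)-\sum_iM_{ij}\,1(\tau_{ij}\le t).\tag{2}$$

The number of EVs waiting there at the end of slot $t$ is $\langle-n_j(t)\rangle^+$, where $\langle x\rangle^+:=\max\{x,0\}$.

*Remark 1:* We assume that every station is within range of every EV. Otherwise no bound in terms of $J$ and $\theta$ is possible. Take two stations with one battery each and no further supply for a long time. Place one EV midway between them, and then an EV with no range at the station chosen for the first.

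### B. Online station assignment problem

The cost of an assignment is $C(M):=E(M)+Q(M)$, where

$$E(M):=\sum_{i,j}\alpha(i,j)M_{ij},\qquad Q(M):=\sum_j\sum_{t\ge1}\langle-n_j(t)\rangle^+.$$

An online algorithm sees the requests of the current slot, with their travel times, and assigns them irrevocably. All algorithms in this paper are deterministic. Write $\mathrm{ALG}$ for the cost of the algorithm's assignment.

An algorithm is *$(A,B)$-competitive* if, for each network with $J$ stations, there is a constant $K$ such that

$$\mathrm{ALG}\le A\,E(M)+B\,Q(M)+K\tag{3}$$

for every request sequence and every assignment $M$ of it. It is *$\gamma$-competitive* if it is $(\gamma,\gamma)$-competitive. Let $\gamma^*(J,\theta)$ be the infimum of the attainable $\gamma$ under (1). Our lower bounds allow any $K$, and our upper bound has $K=0$.

We need the link between congestion and matching from [1].

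***Lemma 1:*** Match the EVs to distinct batteries $b_i$ at the stations $j(i)$ that $M$ assigns to them. Then $Q(M)\le\sum_i\langle\rho_{b_i}-\tau_{i,j(i)}\rangle^+$. Equality holds if, at each station, the $k$th EV to arrive receives the $k$th battery.

*Proof:* The sum counts the pairs $(i,t)$ with $\tau_{i,j(i)}\le t<\rho_{b_i}$. Among the EVs that have reached station $j$ by slot $t$, at most $s_j(t)$ have $\rho_{b_i}\le t$. So at least $\langle-n_j(t)\rangle^+$ of them are counted for slot $t$, and exactly that many under the stated matching. ∎

## III. Lower Bound

***Theorem 1:*** Let $J\ge2$ and $\theta\ge0$. If a deterministic online algorithm is $(A,B)$-competitive, then $B>J$ and

$$(A-2J+1)(B-J)\ge J(J-1).\tag{4}$$

In particular,

$$\gamma^*(J,\theta)\ge\gamma_J:=\frac{3J-1+\sqrt{(J-1)(5J-1)}}2.$$

The proof uses only star networks that charge one battery per station per slot. It works for any finite travel times, provided that an EV located at a station reaches that station at once.

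We describe the requests in Section III-A, analyze a system of inequalities in Section III-B, and combine the two in Section III-C.

### A. Request pattern

Let $s_j(t)=t+1$ for all $j$. Requests come from the stations and from one further point, the *hub*. An EV located at station $j$ is a *local EV of $j$*. It is *diverted* if it is assigned to another station.

Normally each station receives one local EV per slot. The adversary can *stress* a station by running this stream one EV ahead of schedule, and it can *skip* a local EV permanently. Formally, it chooses sets $\mathbb S(t)$ of stressed stations and counters $r_j(t)$, with $\mathbb S(0)=\emptyset$ and $r_j(0)=0$. The number of local EVs of $j$ issued in slots $1,\dots,t$ is

$$t-r_j(t)+1(j\in\mathbb S(t)).$$

We will increase $r_j$ only by one at a time, and only in a slot $t$ with $j\notin\mathbb S(t-1)$. The displayed count is then nondecreasing, so the pattern is realizable.

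For a given assignment, define the *deficit* of station $j$ by

$$\begin{aligned}y_j(t):={}&\#\{\text{hub or diverted EVs that have reached }j\text{ by slot }t\}\\&-\#\{\text{local EVs of }j\text{ diverted by slot }t\}-r_j(t).\end{aligned}$$

The number of EVs that have reached $j$ by slot $t$ is $t+1(j\in\mathbb S(t))+y_j(t)$. Hence (2) gives

$$-n_j(t)=y_j(t)-1(j\notin\mathbb S(t)).\tag{5}$$

A deficit of one therefore costs nothing until the station is stressed. Moreover, whenever no EV is on the road,

$$\sum_jy_j(t)=\#\{\text{hub EVs issued by slot }t\}-\sum_jr_j(t).\tag{6}$$

### B. A system of inequalities

***Lemma 2:*** Let $J\ge2$, $B>J$ and $\lambda>0$. Let $x^0=0,x^1,x^2,\dots$ be nonnegative vectors in $\mathbb R^J$ such that consecutive vectors differ in at most one coordinate. Suppose that

$$1+\lambda k+\sum_jx_j^k\le A+B\min_jx^k_j\qquad\text{for all }k\ge0.\tag{7}$$

Then

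$$A\ge1+\lambda(J-1)+\frac{\lambda J(J-1)}{2(B-J)}.\tag{8}$$

*Proof:* Put $m_k:=\min_jx_j^k$. For $0\le\ell\le J-1$, at least one of the $\ell+1$ smallest coordinates of $x^k$ is unchanged in $x^{k+\ell}$. So $m_{k+\ell}$ is at most the $(\ell+1)$th smallest coordinate of $x^k$. It follows that

$$\sum_jx_j^k\ge\sum_{\ell=0}^{J-1}m_{k+\ell}\qquad\text{and}\qquad m_{J-1}=0.$$

Let $c:=\lambda/(B-J)$ and $e_k:=c(k-J+1)-m_k$, so that $e_{J-1}=0$. Let $\delta$ be the right side of (8) minus $A$. Substituting into (7), the terms linear in $k$ cancel and leave

$$\delta+(B-1)e_k\le\sum_{\ell=1}^{J-1}e_{k+\ell}.$$

Suppose $\delta>0$. Starting from $k_0:=J-1$, we can choose indices with $k_p<k_{p+1}\le k_p+J-1$ and

$$e_{k_{p+1}}\ge\frac{\delta+(B-1)e_{k_p}}{J-1}.$$

Then $e_{k_p}\ge\frac{\delta}{J-1}\big(\frac{B-1}{J-1}\big)^{p-1}$ for $p\ge1$, which grows exponentially because $B>J$. But $m_k\ge0$ gives $e_{k_p}\le cp(J-1)$. This contradiction shows that $\delta\le0$. ∎

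### C. The adversary

Suppose that an algorithm is $(A,B)$-competitive, and that $B\le J$ or (4) fails. In either case there are $A'>A$ and $B'\ge B$ with

$$B'>J\qquad\text{and}\qquad A'<2J-1+\frac{J(J-1)}{B'-J}.$$

Choose a positive integer $L$ so large that (8) fails for $A'$, $B'$ and $\lambda:=2-1/L$. Place the hub at distance $L$ from each station, and the stations at distance $2L$ from one another.

The adversary plays in *rounds*. A round opens with a slot in which one hub EV is issued and no station is stressed. It continues with consecutive *visits*, each with two steps. Deficits here are those of the algorithm.

**Step 1: Search.** Stress no station until the most recently completed slot $t$ has $y_j(t)\ge1$ for some $j$. This step may take no slots.

**Step 2: Stress.** Stress one such station $j$ alone, from slot $t+1$ up to and including the first slot in which the algorithm diverts a local EV of $j$.

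Let $x_j$ be the number of slots so far in this round in which $j$ was stressed. Let $G$ be the algorithm's cost so far in this round, that is, the EV cost of its assignments and the congestion in these slots. The adversary stops the visits, possibly in the middle of one, as soon as a slot ends with

$$G>A'L+B'\min_jx_j.\tag{9}$$

It then picks $j^*\in\arg\min_jx_j$ and closes the round with two unstressed slots. In the second of these it increases $r_{j^*}$ by one. The counters change at no other time.

*Every round ends.* Suppose (9) never holds. A visit changes only one coordinate of $x$, and $J\ge2$. Hence $\min_jx_j$, and therefore $G$, stays bounded during any one visit.

If Step 1 lasted forever, only finitely many EVs would be diverted, since each costs $2L$. Eventually no EV would be on the road. The right side of (6) equals 1, so some deficit would be positive and the step would end.

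In Step 2, $y_j$ cannot decrease before a local EV of $j$ is diverted. By (5), each slot before that diversion has congestion at least 1. So Step 2 ends as well.

There are thus infinitely many visits. The hub EV costs $L$, and a visit with $\ell$ stressed slots costs at least $(\ell-1)+2L$. After $k$ visits,

$$L+(2L-1)k+\sum_jx_j\le G\le A'L+B'\min_jx_j.$$

The vectors $x/L$ after $0,1,2,\dots$ visits therefore satisfy (7) for $A'$ and $B'$. By Lemma 2, this contradicts the choice of $L$.

*The comparison assignment.* End the requests after $N$ rounds. Let $M$ divert no EV and send the hub EV of each round to that round's station $j^*$.

Under $M$, each earlier hub EV is offset by a skip at the same station. Hence $y_j(t)\le1(j=j^*)$ throughout a round, and by (5) its congestion is at most $x_{j^*}=\min_jx_j$. After the last slot $t$, each station has been assigned exactly $t$ EVs, so no further congestion arises. Also $E(M)=NL$. Summing (9) over the rounds gives

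$$\mathrm{ALG}>A'E(M)+B'Q(M)\ge A\,E(M)+B\,Q(M)+(A'-A)NL.$$

This contradicts (3) for large $N$, and proves $B>J$ and (4).

For $A=B=\gamma$, (4) reads $\gamma^2-(3J-1)\gamma+J^2\ge0$. The quadratic is negative at $J$, and $\gamma>J$. So $\gamma$ is at least the larger root, which is $\gamma_J$. This proves Theorem 1.

*Remark 2:* Solving the one-slot problem of [1] afresh in each slot has no finite ratio, even for $J=2$ and $\theta=0$. In the first visit, keeping all EVs local costs 1 in that problem, while a diversion costs $2L>1$. The rule therefore pays 1 in every slot indefinitely. Sending the hub EV to the other station would have cost $L$ in total.

## IV. Polynomial-Time Online Solution

For $\beta>0$, define

$$A_\beta:=2J-1+\frac{2(J-1)}\beta,\qquad B_\beta:=J+\beta(J-1).$$

***Theorem 2:*** In the model of Section II, Algorithm 1 with parameter $\beta$ satisfies

$$\mathrm{ALG}\le A_\beta E(M)+B_\beta\big(Q(M)+\theta E(M)\big)$$

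for every request sequence and every assignment $M$. Taking $\beta=2$ gives $\gamma^*(J,\theta)\le(1+\theta)(3J-2)$.

We state the algorithm in Section IV-A, construct a nondecreasing potential for each station in Section IV-B, and bound the final potentials in Section IV-C.

### A. Work function algorithm

For EV $i$ and battery $b$, put

$$h(i,b):=\langle\rho_b-t_i\rangle^+,\qquad\omega(i,b):=\alpha(i,b)+\beta h(i,b).$$

For a set $U$ of $i$ batteries, let $W_i(U)$ be the minimum $\omega$-weight of a perfect matching between EVs $1,\dots,i$ and $U$, with $W_0(\emptyset):=0$. This is the matching problem of [1], with waiting measured from the request and weighted by $\beta$. We write $U+b$ and $U-b$ for adding and removing a battery.

**Algorithm 1: Online station assignment**

> **Initialization:** $S_0\leftarrow\emptyset$.
>
> **For** each EV $i$ in order of request:
> 1. Take as candidates the first battery outside $S_{i-1}$ at each station.
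> 2. Choose a candidate $b_i$ that minimizes $W_i(S_{i-1}+b)+\alpha(i,b)+h(i,b)$.
> 3. Send EV $i$ to the station of $b_i$, and set $S_i\leftarrow S_{i-1}+b_i$.

EV $i$ requires $J$ minimum weight matchings of size $i$, so the running time is polynomial. The batteries $b_i$ serve only for bookkeeping, and stations still serve EVs in order of arrival.

At a given station, $h$ and $\omega$ are nondecreasing in $\rho_b$. Hence $b_i$ minimizes the expression in step 2 over *all* batteries outside $S_{i-1}$.

Fix a sequence of $I$ requests. Let $\mathbb B$ consist of the first $I$ batteries of each station, so that $S_I\subseteq\mathbb B$. All battery sets below are subsets of $\mathbb B$. Put $W^*:=\min_{|U|=I}W_I(U)$, and define the amortized cost of EV $i$ by

$$u_i:=W_i(S_i)-W_{i-1}(S_{i-1})+\alpha(i,b_i)+h(i,b_i).$$

By Lemma 1 and $\tau_{ij}\ge t_i$,

$$\mathrm{ALG}\le\sum_i\big(\alpha(i,b_i)+h(i,b_i)\big)\le\sum_iu_i-W^*.\tag{10}$$

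### B. Station potentials

We use two standard exchange properties of matchings.

***Lemma 3:*** (a) If $|S|=i-1$ and $|U|=i$, there is $b\in U\setminus S$ with

$$W_i(S+b)+W_{i-1}(U-b)\le W_{i-1}(S)+W_i(U).$$

(b) If $|U|=|U'|=i$ and $b\in U\setminus U'$, there is $b'\in U'\setminus U$ with

$$W_i(U-b+b')+W_i(U'-b'+b)\le W_i(U)+W_i(U').$$

*Proof:* Take optimal matchings for the two terms on the right. Their symmetric difference consists of alternating paths and cycles, and no path ends at an EV covered by both matchings. In (a), the path that starts at EV $i$ therefore ends at a battery $b\in U\setminus S$. In (b), the path that starts at $b$ ends at a battery $b'\in U'\setminus U$. Exchanging the edges of the path between the two matchings preserves their total weight and gives matchings for the terms on the left. ∎

For a station $a$ and a real number $\mu$, define

$$F_a^\mu(i,t):=\min_{|U|=i}\Big\{W_i(U)+\sum_{b\in U}\big(\alpha(a,b)+\mu\langle\rho_b-t\rangle^+\big)\Big\}-\sum_{k=1}^i\alpha(k,a).\tag{11}$$

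If all batteries are available from the start, this is the potential of [6]. Our potential is

$$\Phi_a(i,t):=F_a^{1}(i,t)+\frac1\beta F_a^{-\beta}(i,t).$$

The first term gives waiting after slot $t$ the weight $\beta+1$, and it pays for requests. The second gives such waiting the weight zero, and it pays for the passage of time.

***Lemma 4:*** For every EV $i$ and station $a$,

$$\Phi_a(i,t_i)-\Phi_a(i-1,t_i)\ge\max\{0,\;u_i-2\alpha(i,a)\}.$$

*Proof:* Let $\mu\in\{1,-\beta\}$. Take a set and a matching that attain $F_a^\mu(i,t_i)$, and delete EV $i$ and its battery $b$. This shows that

$$F_a^\mu(i,t_i)-F_a^\mu(i-1,t_i)\ge\alpha(i,b)+\alpha(a,b)-\alpha(i,a)+(\beta+\mu)h(i,b)\ge0.$$

It remains to show that $F_a^1$ increases by at least $u_i-2\alpha(i,a)$. Let $U$ attain $F_a^1(i,t_i)$, and now take $b$ from Lemma 3(a) with $S=S_{i-1}$. Since $U-b$ is feasible for $F^1_a(i-1,t_i)$,

$$\begin{aligned}F_a^1(i,t_i)-F_a^1(i-1,t_i)&\ge W_i(U)-W_{i-1}(U-b)+\alpha(a,b)+h(i,b)-\alpha(i,a)\\&\ge W_i(S_{i-1}+b)-W_{i-1}(S_{i-1})+\alpha(i,b)+h(i,b)-2\alpha(i,a)\\&\ge u_i-2\alpha(i,a).\end{aligned}$$

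The second line uses Lemma 3(a) and the triangle inequality. The third uses $b\notin S_{i-1}$ and the choice of $b_i$. ∎

The next lemma rests on a gross substitutes property in the sense of [12]: making unavailable batteries more expensive does not reduce the demand for available ones.

***Lemma 5:*** For all $a$, $i$ and $t$, we have $\Phi_a(i,t+1)\ge\Phi_a(i,t)$.

*Proof:* Let $U^-$ attain $F_a^{-\beta}(i,t+1)$. Among the sets that attain $F_a^1(i,t+1)$, let $U^+$ have the largest intersection with $U^-$. We claim that every $b\in U^-$ with $\rho_b\le t$ belongs to $U^+$.

Suppose such a $b$ does not. Take $b'\in U^+\setminus U^-$ from Lemma 3(b), and replace the two sets by $U^--b+b'$ and $U^+-b'+b$. Consider the sum of their two objectives in (11) at slot $t+1$:

- The $W_i$ terms do not increase in total.
- The $\alpha$ terms are unchanged in total.
- The remaining terms change by $-(1+\beta)\langle\rho_{b'}-t-1\rangle^+\le0$.

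Both old sets were minimizers, so both new sets are minimizers too. But $U^+-b'+b$ has a larger intersection with $U^-$ than $U^+$ has. This contradiction proves the claim.

Let $q(U):=|\{b\in U:\rho_b>t\}|$. Since $|U^+|=|U^-|$, the claim gives $q(U^+)\le q(U^-)$. Evaluating the same two sets in (11) at slot $t$ gives

$$F_a^1(i,t)\le F_a^1(i,t+1)+q(U^+),\qquad F_a^{-\beta}(i,t)\le F_a^{-\beta}(i,t+1)-\beta\,q(U^-).$$

Divide the second inequality by $\beta$ and add it to the first. ∎

### C. Competitive ratio

Fix an assignment $M$. Let $o_i\in\mathbb B$ be the battery that EV $i$ receives under $M$ when stations serve in order of arrival. Put $E:=E(M)$ and $H:=\sum_ih(i,o_i)$. By Lemma 1 and (1),

$$H\le Q(M)+\theta E.\tag{12}$$

The matching $o$ has $\omega$-weight $E+\beta H$, so $\Gamma:=E+\beta H-W^*$ is nonnegative.

Choose a slot $\bar t\ge t_I$ by which all batteries in $\mathbb B$ are available. Then $F^\mu_a(I,\bar t)$ does not depend on $\mu$, and we denote it by $F_a$. It is the minimum, over matchings $z$ of all EVs into $\mathbb B$, of

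$$f_a(z):=\sum_i\big(\omega(i,z_i)+\alpha(a,z_i)-\alpha(i,a)\big).$$

***Lemma 6:*** $\sum_aF_a\le2(J-1)E+\beta JH-\Gamma$.

*Proof:* The quantity $\alpha(i,o_i)+\alpha(a,o_i)-\alpha(i,a)$ is zero when $a$ is the station of $o_i$, and is at most $2\alpha(i,o_i)$ otherwise. Hence

$$\sum_af_a(o)\le2(J-1)E+\beta JH.$$

Let $z^*$ be a matching of weight $W^*$. Both $o$ and $z^*$ cover all EVs. So each component $P$ of their symmetric difference is either a cycle or a path from a battery $b_P$ used only by $o$ to a battery $b_P^*$ used only by $z^*$. Let $\Gamma_P$ be the $\omega$-weight of $o$ on $P$ minus that of $z^*$ on $P$. Then $\sum_P\Gamma_P=\Gamma$.

Allot each path to the station of $b_P^*$, and each cycle to an arbitrary station. Let $z^a$ be obtained from $o$ by switching to $z^*$ on the components allotted to $a$. The components are disjoint, so $z^a$ is a matching of all EVs.

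Switching a cycle changes $f_a$ by $-\Gamma_P$. Switching a path allotted to $a$ changes it by

$$-\Gamma_P+\alpha(a,b_P^*)-\alpha(a,b_P)\le-\Gamma_P,$$

because $\alpha(a,b_P^*)=0$. Therefore $\sum_aF_a\le\sum_af_a(z^a)\le\sum_af_a(o)-\Gamma$. ∎

Now follow the pair $(i,t)$ from $(0,1)$ to $(I,\bar t)$ in unit steps, passing from $i-1$ to $i$ when $t=t_i$. By Lemmas 4 and 5, each $\Phi_a$ is nondecreasing along the way. It starts at $0$ and ends at $(1+1/\beta)F_a$.

Apply Lemma 4 to each EV $i$, with $a$ the station of $o_i$, and sum over $i$:

$$\sum_iu_i\le2E+\Big(1+\frac1\beta\Big)\sum_aF_a.$$

Combining this with (10) and Lemma 6,

$$\begin{aligned}\mathrm{ALG}&\le2E+\Big(1+\frac1\beta\Big)\big(2(J-1)E+\beta JH-\Gamma\big)-(E+\beta H-\Gamma)\\&=A_\beta E+B_\beta H-\Gamma/\beta.\end{aligned}$$

Together with (12) and $\Gamma\ge0$, this proves Theorem 2.

*Remark 3:* We have $(A_\beta-2J+1)(B_\beta-J)=2(J-1)^2$. For $J=2$ this equals the right side of (4). Thus, for two stations and $\theta=0$, Algorithm 1 traces the entire optimal trade-off between $A$ and $B$ as $\beta$ varies. In particular, $\gamma^*(2,0)=4$.

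## V. Effect of Travel Times

An EV on the road is not counted as waiting. An operator who knows the future can exploit this, which accounts for the factor $1+\theta$.

***Theorem 3:*** Let $J\ge2$, and let travel times vary arbitrarily subject to (1). If $\theta\ge2$, then $\gamma^*(J,\theta)\ge(\lfloor\theta\rfloor-1)\lfloor J/2\rfloor$. Consequently, for all $\theta\ge0$,

$$\tfrac16(1+\theta)J\le\gamma^*(J,\theta)\le3(1+\theta)J.$$

*Proof:* Let $\theta\ge 2$, $D:=\lfloor\theta\rfloor$ and $m:=\lfloor J/2\rfloor$. Divide the stations into $m$ groups of size two or three. Distinct stations in a group are at distance 1. All other pairs of distinct points, including those with the hub, are at distance $D$. Use the pattern of Section III-A without skips. Trips take no time unless stated otherwise.

In slot 1, issue one hub EV and stress no station. Then play $N$ consecutive epochs of $D+1$ slots each. Consider an epoch with slots $s,\dots,s+D$. No EV is on the road when it begins, so by (6) some group $P$ has total deficit at least 1 under the algorithm.

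In slot $s$ no station is stressed, and trips between distinct stations of $P$ that begin in this slot take $D$ slots. This respects (1). There are two cases.

1. The algorithm diverts an EV in slot $s$. Then no station is stressed in this epoch, and the algorithm has paid at least 1.
2. It diverts no EV in slot $s$. Then the epoch is *active on $P$*: exactly the stations of $P$ are stressed in slots $s+1,\dots,s+D-1$, and none in slot $s+D$.

In an active epoch, diverting an EV out of $P$ costs $D$. If the algorithm does not do so, the total deficit of $P$ stays at least 1, because all its diversions in this epoch are instantaneous. By (5) it then pays at least $D-1$ in congestion. With $N'$ active epochs in all,

$$\mathrm{ALG}\ge\max\{N,\;(D-1)N'\}.$$

Some group $P^*$ has at most $N'/m$ active epochs. Let $M$ send the hub EV to a station of $P^*$. Between epochs, $M$ will have deficit 1 at one station $j\in P^*$ and deficit 0 elsewhere.

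In an epoch that is active on $P^*$, let $M$ divert the local EV of $j$ in slot $s$ to another station of $P^*$. This EV exists because slots $s-1$ and $s$ are unstressed. All deficits are then zero until it arrives in slot $s+D$. Let $M$ make no other diversions. By (5) it has no congestion, so

$$C(M)\le D+\frac{N'}m\le D+\frac{\mathrm{ALG}}{(D-1)m}.$$

Since $\mathrm{ALG}\to\infty$ as $N\to\infty$, no ratio below $(D-1)m$ is attainable.

For $\theta\ge4$, we have $D-1\ge(1+\theta)/2$ and $m\ge J/3$, which gives the bound $(1+\theta)J/6$. For $\theta<4$ that bound follows from $\gamma_J>J$. The upper bound follows from Theorem 2. ∎

*Remark 4:* This construction uses abrupt changes in traffic, under which a later departure can arrive earlier. It does not determine the dependence on $\theta$ when travel times are proportional to EV costs. Theorems 1 and 2 do apply in that case.

## VI. Numerical Comparison

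Let $\varphi=(1+\sqrt5)/2$. Since $\sqrt{(J-1)(5J-1)}\ge\sqrt5\,(J-1)$, Theorems 1 and 2 give

$$1+\varphi^2(J-1)\le\gamma_J\le\gamma^*(J,0)\le1+3(J-1).$$

The upper bound thus exceeds the lower bound by a factor below $3/\varphi^2<1.15$. The table evaluates the bounds for $\theta=0$, with $\gamma_J$ rounded down.

| Number of stations $J$ | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Fixed stock, no waiting [6] | 3 | 5 | 9 | 19 | 199 |
| Lower bound $\gamma_J$ | 4 | 6.64 | 11.89 | 25 | 260.63 |
| Upper bound $3J-2$ | 4 | 7 | 13 | 28 | 298 |

## VII. Conclusion

With metric EV costs, nonbinding ranges and a known supply, the optimum of [1] can be approached online within a factor $(1+\theta)(3J-2)$, however long the system runs. No deterministic algorithm achieves a factor below $\gamma_J=\varphi^2J-O(1)$, so waiting for batteries makes the problem strictly harder than online transportation. For $\theta=0$ the optimal ratio is 4 with two stations. Its exact value for three or more stations remains open.
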